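# On the Price of Input-Dependent Noise in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized smoothing with a noise level $\sigma(x)$ that varies with the input. For Gaussian noise this is known to suffer from a curse of dimensionality: if $\sigma$ is $L$-Lipschitz on $\mathbb R^d$, the certifiable $\ell_2$ radius is $O(\sigma(x)/(L\sqrt d))$. We show that multivariate Student noise, including Cauchy noise, removes the curse, and we give a closed-form certificate in which $d$ does not appear. We then characterize what any noise of a given variance can certify in high dimension. If the top class has probability $\Phi(z)\le 0.99$, the optimal radius is
$$\sigma(x)\,z\,\big(1-(z+\sqrt3)L+o(L)\big)\qquad(L\to0).$$
Student noise with $2+\sqrt3/(2L)$ degrees of freedom attains this radius in every dimension. Finally, when $k$ groups of coordinates have separate noise levels and $L\sqrt k\ge1$, the optimal radius scales as $1/(L\sqrt k)$ up to a logarithm. The cost of adaptation is therefore set by the number of adapted scales.

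## 1 Introduction

In certified classification, a predictor returns a label together with a radius within which no perturbation can change that label. Randomized smoothing obtains such certificates by averaging an arbitrary base classifier over noisy copies of the input (Lécuyer et al., 2019; Li et al., 2019; Cohen et al., 2019). It applies to large image models (Carlini et al., 2023). With Gaussian noise of level $\sigma$, a class of probability $p>1/2$ is certified in the $\ell_2$ ball of radius $\sigma z$, where $z=\Phi^{-1}(p)$.

One level does not suit all inputs. Points near the decision boundary need a small $\sigma$, while a finite sample can certify a large radius only with a large $\sigma$. This has led to input-dependent levels $\sigma(x)$, for which the radius $\sigma(x)z$ is no longer valid. Existing remedies store earlier test points (Alfarra et al., 2022; Eiras et al., 2022), cascade finitely many levels (Jeong & Shin, 2023), or keep the level locally constant (Sun et al., 2025). Lyu et al. (2024) adapt a second round of noise to the outcome of a first, within a total budget common to all inputs.

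Súkeník et al. (2022) derived the exact certificate for Gaussian noise with a continuously varying level, and found an obstruction. The level can change only by a factor $1\pm O(d^{-1/2})$ inside a certified ball. An $L$-Lipschitz level therefore limits the radius to $O(\sigma(x)/(L\sqrt d))$. This obstruction concerns the $\ell_2$ norm, and is distinct from the known one for $\ell_\infty$ certificates (Kumar et al., 2020; Yang et al., 2020). It leaves the following question.

*"Can the noise level vary with the input at a cost independent of the dimension, and what is the least possible cost?"*

| | Noise | Noise level | Radius divided by $\sigma(x)$ |
|---|---|---|---|
| Cohen et al. (2019) | Gaussian | constant | $z$ |
| Súkeník et al. (2022) | Gaussian | $L$-Lipschitz | $O(1/(L\sqrt d))$ |
| This work, every $d$ | Student | $L$-Lipschitz | $\ge z(1-(z+\sqrt3)L)-O(L^2)$ |
| This work, $d\to\infty$, $p\le0.99$ | any | $L$-Lipschitz | $\le z(1-(z+\sqrt3)L)+o(L)$ |
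| This work, $L\sqrt k\ge1$ | best possible | $k$ levels, each $L$-Lipschitz | $\tilde\Theta(1/(L\sqrt k))$ |

*Table 1: Certifiable radii at fixed $p$, for noise of unit variance per coordinate. Earlier results are restated in our notation.*

We answer both parts of the question. The norm of a Gaussian vector reveals its level to relative accuracy $d^{-1/2}$. A Student vector is a Gaussian vector times one random scalar, and that scalar hides the level however large $d$ is.

The device has a precedent in differential privacy. Nissim et al. (2007) use Cauchy noise, and Bun & Steinke (2019) use Student noise and randomly rescaled noise, to release a scalar with a data-dependent noise level. Non-Gaussian radial noise at a constant level was studied for smoothing by Yang et al. (2020) and Zhang et al. (2020). Our converse uses the principle that typical projections of a high-dimensional vector are Gaussian mixtures (Sudakov, 1978; von Weizsäcker, 1997). Our contributions, compared with earlier work in Table 1, are as follows.

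- We give a dimension-free certificate for every base classifier and every Lipschitz noise level (Theorem 4.5).
- We show that, as $d\to\infty$, every noise law is dominated by a Gaussian scale mixture (Lemma 4.4). Noise design thus reduces to the choice of one scalar distribution.
- We determine the optimal radius up to absolute constants for all $L$ when $z\ge1$, and with the exact first-order constant as $L\to0$ when $p\le0.99$ (Theorem 4.6).
- We show that $k$ separate levels cost a factor $\tilde\Theta(\sqrt k)$ for the best noise (Theorem 4.7). In particular, no noise removes the curse for per-pixel levels.

## 2 Certification Problems

A base classifier is a measurable map $f$ from $\mathbb R^d$ to probability vectors over the classes. Let $Z$ be a noise vector with law $\mu$, and let $\sigma:\mathbb R^d\to(0,\infty)$. The smoothed classifier predicts the class $c$ that maximizes
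$$p_c(x)=\mathbb E\,f_c\big(x+\sigma(x)Z\big).$$
A certifier knows that $p_c(x)\ge p$ for some $p\in(1/2,1)$, and knows nothing else about $f$. It certifies $x'$ if this forces $p_c(x')\ge1/2$. Counting ties as certified only strengthens our impossibility results.

For two random elements $X,X'$, define
$$\mathcal T_p(X,X')=\inf\{\mathbb E\phi(X'):\ 0\le\phi\le1,\ \mathbb E\phi(X)\ge p\}.$$
Applying the same randomized map to $X$ and $X'$ cannot decrease $\mathcal T_p$. Put $\delta=(x'-x)/\sigma(x)$ and $\rho=\sigma(x')/\sigma(x)$. Then $x'$ can be certified exactly when $\mathcal T_p(Z,\delta+\rho Z)\ge1/2$.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density. We write $N$ for a standard normal scalar and $G$ for a standard normal vector, each independent of everything else. We also set
$$z=\Phi^{-1}(p),\qquad \zeta=\sqrt{-\log\big(4p(1-p)\big)}.$$
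Comparing the Gaussian measure of the square $[-z,z]^2$ with that of its inscribed disc gives $(2p-1)^2\ge1-e^{-z^2/2}$. Hence $\zeta\ge z/\sqrt2$.

**Example 1 (Gaussian noise).** If $Z=G$ and $\sigma$ is constant, then $\mathcal T_p(Z,\delta+Z)=\Phi(z-\|\delta\|)$. This gives the radius $\sigma z$ of Cohen et al. (2019).

### 2.1 Scale Scores and the Curse of Dimensionality

The scale score is the derivative of the log-density of $\sigma Z$ with respect to $\log\sigma$. For Gaussian noise it equals $\|Z\|^2-d$, which has variance $2d$. Small changes of level are therefore easy to detect.

To recover the obstruction of Súkeník et al. (2022), let $\phi$ indicate that the component orthogonal to $\delta$ has norm above the $(1-p)$-quantile of $\chi_{d-1}$. Then $\mathbb E\phi(Z)=p$, and $\mathbb E\phi(\delta+\rho Z)\ge1/2$ requires
$$\rho\ \ge\ \rho_d(p):=\frac{(1-p)\text{-quantile of }\chi_{d-1}}{\text{median of }\chi_{d-1}}=1-(1+o(1))\frac z{\sqrt{2d}}.\tag{1}$$

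**Example 2 (Student noise).** For $\nu,b>0$, Student$(\nu,b)$ noise is $Z=SG$ with $S=(b/\chi^2_\nu)^{1/2}$. Its density is proportional to $(1+\|y\|^2/b)^{-(\nu+d)/2}$. The case $\nu=b=1$ is Cauchy noise, and $b=\nu-2$ gives unit variance per coordinate.

The scale score of Student noise is $\nu-(\nu+d)\,b/(b+\|Z\|^2)$. Since $b/(b+\|Z\|^2)\sim\mathrm{Beta}(\nu/2,d/2)$, its variance is $2\nu d/(\nu+d+2)<2\nu$. The next example shows that the difference matters even for the simplest classifier.

**A linear classifier.** Let $f$ classify by the sign of $x_1$. We want to certify a fixed fraction $\gamma<1$ of the true margin $|x_1|$ at every input. Suppose the sampling budget is fixed, so that the certifier can only use values of $p$ in some interval $[p_0,p_1]\subset(1/2,1)$.

Consider Gaussian noise with an arbitrary $\sigma$, and the points $x^j=(1-\gamma)^je_1$. The condition $p_c(x^j)\ge p_0$ gives $\sigma(x^j)\le(1-\gamma)^j/\Phi^{-1}(p_0)$. Certifying each $x^{j+1}$ from $x^j$ gives $\sigma(x^j)\ge\rho_d(p_1)^j\sigma(x^0)$ by (1). Letting $j\to\infty$ yields $\gamma\le1-\rho_d(p_1)=O(d^{-1/2})$.

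With Cauchy noise and $\sigma(x)=|x_1|$, every point off the boundary has $p=3/4$. Theorem 4.5 below then certifies $\gamma=0.23$ in every dimension.

## 3 Smoothing with a Random Scale

Let $\pi$ be the law of a scalar $S\ge0$, and take $Z=SG$. We analyze this noise as though the realized level $\sigma(x)S$ were revealed to the classifier. The coordinates orthogonal to the perturbation then carry no further information, and a testing problem in the plane remains:
$$q_\pi(p;r,\rho)=\mathcal T_p\big((S,\,SN),\ (\rho S,\ r+\rho SN)\big).\tag{2}$$
Define
$$R_\pi(p,L)=\sup\{R:\ q_\pi(p;r,\rho)\ge\tfrac12\text{ whenever }0\le r<R,\ \rho>0,\ |\rho-1|\le Lr\}.$$
Algorithm 1 combines this noise with the sampling procedure of Cohen et al. (2019).

> **Algorithm 1: Input-dependent Student smoothing**
>
> **Input:** $x$, $f$, an $L$-Lipschitz $\sigma$, and parameters $\nu,b$.
> 1. Draw two independent batches of points $x+\sigma(x)S_iG_i$, with $S_i$ as in Example 2. Sample a label from $f$ at each point.
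> 2. Let $c$ be the most frequent label in the first batch.
> 3. Compute a binomial lower confidence bound $p$ on $p_c(x)$ from the second batch. Abstain if $p\le1/2$.
> 4. Return $c$ with the radius $\sigma(x)R_\pi(p,L)$, or with its closed-form lower bound (6).

**Optimality criterion.** For an arbitrary noise law $\mu$ on $\mathbb R^d$, let
$$R(\mu;p,L)=\sup\{R:\ \mathcal T_p(Z,\delta+\rho Z)\ge\tfrac12\text{ whenever }\|\delta\|<R,\ \rho>0,\ |\rho-1|\le L\|\delta\|\}.\tag{3}$$
Every such pair $(\delta,\rho)$ arises from some positive $L$-Lipschitz function. So $\sigma(x)R(\mu;p,L)$ is the largest radius that is valid for all base classifiers and all $L$-Lipschitz levels. For every $\mu$,
$$R(\mu;p,L)\le1/L.\tag{4}$$
Indeed, otherwise choose $\delta$ that is not an atom of $\mu$, with $1/L<\|\delta\|<R(\mu;p,L)$. A small ball around $\delta$ contains $Z$ with probability at most $1-p$. It contains $\delta+\rho Z$ with probability tending to one as $\rho\to0$, which contradicts (3).

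## 4 Robustness Analysis

We use two assumptions.

**Assumption 4.1 (Noise level).** Each noise level is positive and $L$-Lipschitz in the Euclidean norm, with $L>0$.

**Assumption 4.2 (Noise budget).** $\mathbb E\|Z\|^2\le d$.

The certificates need Assumption 4.1 only on the certified ball. Assumption 4.2 is a normalization for comparing noise laws, and the certificates do not need it. No symmetry, independence or density is required of a competing law.

The first lemma removes the dimension and evaluates (2).

**Lemma 4.3.** *If $Z=SG$ with $S\sim\pi$, then $R(\mu;p,L)\ge R_\pi(p,L)$ in every dimension. For Student$(\nu,b)$ noise and $r>0$, set $B=\frac r2+\frac{b(\rho^2-1)}{2r}$. Then*
$$q_\pi(p;r,\rho)=\mathbb E\,\Phi\Big(A\rho S+\frac{B-r}{\rho S}\Big),\quad\text{where }A\text{ solves }\ \mathbb E\,\Phi\Big(AS+\frac BS\Big)=p.\tag{5}$$

The proof is in Appendix A. Both expectations in (5) are one-dimensional integrals. The bound remains valid if the base classifier is told the realized noise level, as a diffusion denoiser would be.

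The second lemma shows that other noise laws offer no advantage in high dimension.

**Lemma 4.4.** *Let $\mu_d$ satisfy Assumption 4.2, for $d$ in an infinite set. There are a subsequence and a law $\pi$ with $\mathbb ES^2\le1$ such that, along this subsequence, $\limsup R(\mu_d;p,L)\le R_\pi(p,L)$ for all $p$ and $L$.*

The proof is in Appendix B. We state the closed-form certificate for several noise levels at once. Partition the coordinates into $k$ nonempty groups, and multiply the noise in group $j$ by $\sigma_j(x)$. The case $k=1$ is the setting above.

**Theorem 4.5 (Dimension-free certificate).** *Under Assumption 4.1, give the $k$ groups independent Student$(\nu,b)$ noise. If $p_c(x)\ge p$, then $p_c(x')>1/2$ whenever*
$$\|x'-x\|<\min_j\sigma_j(x)\cdot\frac{\zeta}{\sqrt{\nu/b+2k\nu L^2}+\zeta L}.\tag{6}$$
*For $b=1/(L\sqrt k)$ and $\nu=b+2$, Assumption 4.2 holds and the fraction equals $\zeta/\big(1+(2\sqrt k+\zeta)L\big)$.*

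The proof is in Appendix C. Our main result identifies the best possible radius. Let $R_d^*(p,L)$ be the supremum of (3) over all laws on $\mathbb R^d$ that satisfy Assumption 4.2.

**Theorem 4.6 (Optimal radius).** *Let $R^*(p,L)=\sup\{R_\pi(p,L):\mathbb ES^2\le1\}$.*

*(a) We have $R_d^*\ge R^*$ for every $d$, and $R_d^*\to R^*$ as $d\to\infty$.*

*(b) For all $z\ge1$ and $L>0$,*
$$\frac{z}{4(1+Lz)}\le R^*(p,L)\le\frac{5z}{1+Lz}.$$

*(c) Let $\pi$ correspond to Student noise with $b=\sqrt3/(2L)$ and $\nu=b+2$. For every fixed $p$, as $L\to0$,*
$$R_\pi(p,L)\ge z\big(1-(z+\sqrt3)L\big)-O(L^2).$$

*(d) If $z<\sqrt{2\pi}$, which includes all $p\le0.99$, then as $L\to0$,*
$$R^*(p,L)=z\big(1-(z+\sqrt3)L\big)+o(L).$$

The proof is in Appendix D. The noise in (c) does not depend on $p$. One noise law is therefore first-order optimal for all confidence levels in (d) at once.

Some restriction on $p$ in (d) is natural, because for $p$ very close to one the Gaussian is not optimal even at a constant level. For example, if $S^2$ equals $0$ with probability $1/3$ and $3/2$ otherwise, the constant-level radius is $\sqrt{3/2}\,z-O(1)$.

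Finally, the factor $\sqrt k$ in (6) cannot be removed. Define $R^*_{d,k}$ like $R_d^*$, with a separate factor $\rho_j>0$ for each group in (3), subject to $|\rho_j-1|\le L\|\delta\|$.

**Theorem 4.7 (Several levels).** *There is a constant $C_p$, depending only on $p$, such that for all $d$, $L$ and all partitions into $k$ groups,*
$$\frac{\zeta}{1+(2\sqrt k+\zeta)L}\ \le\ R^*_{d,k}(p,L)\ \le\ \frac{C_p\log\big(2d(1+L)\big)}{L\sqrt k}.$$

The proof is in Appendix E. The bounds match up to the logarithm when $L\sqrt k\ge1$.

## 5 Numerical Illustration

Table 2 evaluates the formulas at $p=0.9$ and the ImageNet dimension $d=150{,}528$. A constant Gaussian level would certify $z=1.28$.

| $L$ | 0.02 | 0.1 | 0.5 |
|---|---|---|---|
| Gaussian: upper bound from (1), leading term | 0.117 | 0.023 | 0.005 |
| Student with unit variance: guaranteed by (6) | 0.95 | 0.77 | 0.40 |

*Table 2: Radii in units of $\sigma(x)$.*

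These comparisons are at equal variance and equal $p$. For a given base classifier, the Student probability is the average of the Gaussian probabilities at the levels $\sigma(x)S$. We have not measured these probabilities for trained networks.

## 6 Conclusion

Input-dependent smoothing can be certified at a cost independent of the dimension, by multiplying the Gaussian noise by one random scalar. Such mixtures are optimal among all noise laws in high dimension, and Student noise attains the exact first-order cost for $p\le0.99$. The dimension returns through the number of separately adapted levels. We leave open the exact constant for $z\ge\sqrt{2\pi}$ and the logarithmic gap in Theorem 4.7.

## References

- Alfarra, M., Bibi, A., Torr, P., and Ghanem, B. Data dependent randomized smoothing. *UAI*, 2022.
- Bun, M. and Steinke, T. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019.
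- Carlini, N., et al. (Certified!!) Adversarial robustness for free! *ICLR*, 2023.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dvijotham, K., et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.
- Eiras, F., et al. ANCER: Anisotropic certification via sample-wise volume maximization. *TMLR*, 2022.
- Jeong, J. and Shin, J. Multi-scale diffusion denoised smoothing. *NeurIPS*, 2023.
- Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Lécuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- Li, B., Chen, C., Wang, W., and Carin, L. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.
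- Lyu, S., Shaikh, S., Shpilevskiy, F., Shelhamer, E., and Lécuyer, M. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.
- Nissim, K., Raskhodnikova, S., and Smith, A. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- Sudakov, V. N. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Doklady*, 1978.
- Súkeník, P., Kuvshinov, A., and Günnemann, S. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- Sun, C., Mao, Y., and Vechev, M. Dual randomized smoothing: Beyond global noise variance. Preprint, 2025.
- von Weizsäcker, H. Sudakov's typical marginals, random linear functionals and a conditional central limit theorem. *Probability Theory and Related Fields*, 1997.
- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
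- Zhang, D., Ye, M., Gong, C., Zhu, Z., and Liu, Q. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.

# Appendix

## A Proof of Lemma 4.3

Write $\delta=rv$ with $\|v\|=1$. Let $G_\perp$ be a standard normal vector in $v^\perp$. The randomized map
$$(s,y)\mapsto yv+sG_\perp\tag{7}$$
sends $(S,SN)$ to a copy of $Z$, and $(\rho S,r+\rho SN)$ to a copy of $\delta+\rho Z$. Hence $\mathcal T_p(Z,\delta+\rho Z)\ge q_\pi(p;r,\rho)$, which proves the first claim. The argument is unchanged if the map also outputs $s$.

For Student noise, let $P$ and $Q$ be the laws of the first and second pair in (2). The density of $\rho S$ is $c\,\rho^\nu s^{-\nu-1}e^{-b\rho^2/(2s^2)}$, with $c$ independent of $\rho$. Therefore
$$\log\frac{dQ}{dP}(s,y)=\nu\log\rho+\frac{2ry-r^2-b(\rho^2-1)}{2s^2}.\tag{8}$$
For $r>0$ this equals $\nu\log\rho+r(y-B)/s^2$. By the Neyman–Pearson lemma, the infimum in (2) is attained by the set $\{y\le B+As^2\}$ of $P$-probability $p$.

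The $P$-probability of this set is $\mathbb E\Phi(AS+B/S)$, which increases strictly and continuously from $0$ to $1$ in $A$. Its $Q$-probability is the first expression in (5). ∎

## B Proof of Lemma 4.4

**Step 1: a direction in which the noise is a Gaussian mixture.** Let $Z\sim\mu_d$ and $n=\lceil d/2\rceil$. Let $\Pi$ project onto the span of eigenvectors of $\mathbb EZZ^\top$ for its $n$ smallest eigenvalues. The trace is at most $d$, so these eigenvalues are at most $2$ and their average is at most $1$.

Thus $S_d=\|\Pi Z\|/\sqrt n$ satisfies $\mathbb ES_d^2\le1$. Pass to a subsequence along which $S_d$ converges in law to some $S\sim\pi$. Then $\mathbb ES^2\le1$.

Let $v$ be uniform on the unit sphere of the range of $\Pi$, independent of $Z$. The pair $(S_d,\langle v,Z\rangle)$ has the law of $(S_d,S_d\sqrt n\,u)$, where $u$ is one coordinate of an independent uniform unit vector in $\mathbb R^n$. So it converges in law to $(S,SN)$.

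For a $1$-Lipschitz $\psi:\mathbb R^2\to[-1,1]$, put $F_\psi(v)=\mathbb E_Z\psi(S_d,\langle v,Z\rangle)$. The eigenvalue bound makes $F_\psi$ a $\sqrt2$-Lipschitz function. By the Poincaré inequality on the sphere, its variance is at most $2/(n-1)$. Consequently
$$\mathbb E_v\big|F_\psi(v)-\mathbb E\psi(S,SN)\big|\to0.$$
Sum this with weights $2^{-j}$ over a countable convergence-determining family $(\psi_j)$. Choose $v_d$ at which the weighted sum is at most its mean. Then $(S_d,\langle v_d,Z\rangle)$ converges in law to $(S,SN)$, with $v_d$ deterministic.

Let $\Gamma_d(y)=(\|\Pi y\|/\sqrt n,\ \langle v_d,y\rangle)$. Adding $rv_d$ to $y$ changes the first component by at most $r/\sqrt n$. So for all $r\ge0$ and $\rho>0$,
$$\Gamma_d(Z)\Rightarrow X:=(S,SN),\qquad\Gamma_d(rv_d+\rho Z)\Rightarrow X':=(\rho S,\ r+\rho SN).$$

**Step 2: transferring a test.** Suppose $q_\pi(p;r,\rho)<1/2$ for some pair with $|\rho-1|\le Lr$. Take a test $\phi$ with $\mathbb E\phi(X)\ge p$ and $\mathbb E\phi(X')<1/2$. Replacing $\phi$ by $\epsilon+(1-\epsilon)\phi$ for a small $\epsilon$ makes both inequalities strict. We may then take $\phi$ continuous, by approximation in $L^1$ of the sum of the two laws.

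For large $d$, the test $\phi\circ\Gamma_d$ shows that $\mathcal T_p(Z,rv_d+\rho Z)<1/2$. Hence $\limsup R(\mu_d;p,L)\le r$. The infimum of such $r$ is $R_\pi(p,L)$. ∎

## C Proof of Theorem 4.5

We use the divergence method of Li et al. (2019) and Dvijotham et al. (2020). Under $Q$ in Appendix A, we have $\mathbb E[y\mid s]=r$ and $\mathbb Es^{-2}=\nu/(b\rho^2)$. So (8) gives
$$2\,\mathrm{KL}(Q\|P)=\frac{\nu r^2}{b\rho^2}+\nu\big(\rho^{-2}-1+2\log\rho\big).\tag{9}$$
We claim that
$$\rho^{-2}-1+2\log\rho\le\frac{2(\rho-1)^2}{\min(\rho,1)^2}.\tag{10}$$
Both sides vanish at $\rho=1$. For $\rho\ge1$, the left side has derivative $2(\rho^2-1)/\rho^3\le4(\rho-1)$. For $\rho\le1$, put $u=1/\rho$. The left side is then $u^2-1-2\log u$, with derivative $2(u^2-1)/u\le4(u-1)$. This proves (10).

Now put $r=\|x'-x\|/\min_j\sigma_j(x)$, so that $Lr<1$ by (6). Let $r_j$ be the norm of the $j$-th part of $x'-x$ divided by $\sigma_j(x)$, and let $\rho_j=\sigma_j(x')/\sigma_j(x)$. Then $\sum_jr_j^2\le r^2$ and $|\rho_j-1|\le Lr$.

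Let $D$ be the KL divergence of the law of the noisy input at $x'$ from its law at $x$. Divergences add over independent groups, and the map (7) cannot increase them. By (9), (10) and (6),
$$2D\le\Big(\frac\nu b+2k\nu L^2\Big)\frac{r^2}{(1-Lr)^2}<\zeta^2.$$
If $p_c(x)\ge p$ and $p_c(x')\le1/2$, data processing would give
$$2D\ge2\,\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(p)\big)=\zeta^2,$$
a contradiction. For the last claim, the stated parameters give $\nu/b+2k\nu L^2=(1+2L\sqrt k)^2$. ∎

For $k=1$, the same argument applied directly to $P$ and $Q$ shows that the fraction in (6) is also a lower bound on $R_\pi(p,L)$.

## D Proof of Theorem 4.6

### D.1 Parts (a) and (b)

Lemma 4.3 gives $R_d^*\ge R^*$. Apply Lemma 4.4 to nearly optimal laws, along a sequence of dimensions that realizes $\limsup R_d^*$. This gives $\limsup R_d^*\le R^*$ and proves (a).

For (b), Appendix C together with $\zeta\ge z/\sqrt2$ and $z\ge1$ gives
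$$R^*\ge\frac z{\sqrt2(1+2L)+Lz}\ge\frac z{4(1+Lz)}.$$
For the upper bound, use the set $\{y\le zs\}$ in (2). It has probability at least $p$ under the first law. With $\rho=1$ and $r=2z+2$, its probability under the second law is
$$\mathbb E\Phi(z-r/S)\le\mathbb P(S>2)+\Phi(-1)\le\tfrac14+\Phi(-1)<\tfrac12.$$
Together with (4), this gives $R^*\le\min(4z,1/L)\le5z/(1+Lz)$.

### D.2 Part (c)

Implied constants depend only on $p$, and $L$ is small. Put $\tau^2=1/(2b)=L/\sqrt3$ and $U=\log S$.

**Step 1: an expansion.** The variable $\log\chi^2_\nu$ has mean $\log\nu-1/\nu+O(\nu^{-2})$ and variance $2/\nu+O(\nu^{-2})$. Its $j$-th cumulant is $O(\nu^{1-j})$ for $j\ge2$. These are the standard polygamma expansions. Since $\nu=b+2$, they give
$$\mathbb EU=-\tau^2+O(L^2),\quad\mathbb EU^2=\tau^2+O(L^2),\quad\mathbb EU^3=O(L^2),\quad\mathbb EU^8=O(L^4).$$
Also $\mathbb Ee^{8|U|}\le\mathbb ES^8+\mathbb ES^{-8}=O(1)$.

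For $A,B$ in a bounded set, let $m=A+B$ and $w=A-B$. At $u=0$, the function $u\mapsto\Phi(Ae^u+Be^{-u})$ has first derivative $\varphi(m)w$ and second derivative $\varphi(m)m(1-w^2)$. Its fourth derivative is $O(e^{4|u|})$. Taylor's theorem, with Cauchy–Schwarz for the remainder, yields uniformly
$$\Phi^{-1}\big(\mathbb E\Phi(AS+B/S)\big)=m+\tau^2h(m,w)+O(L^2),\qquad h(m,w)=\tfrac m2(1-w^2)-w.\tag{11}$$

**Step 2: applying it to (5).** Let $0<r\le z$ and $\rho=1+\omega Lr$ with $|\omega|\le1$. Then
$$B=\frac r2+\frac{\sqrt3}2\,\omega+O(L).$$
By (11) and monotonicity, the solution $A$ in (5) lies within $1$ of $z-B$, so it is bounded. Hence
$$m=z-\tau^2h(z,w)+O(L^2),\qquad w=m-2B=z-r-\sqrt3\,\omega+O(L).$$
The coefficients $A\rho$ and $(B-r)/\rho$ in (5) have sum and difference
$$\tilde m=m-r+\omega Lr(w+r)+O(L^2),\qquad\tilde w=w+r+O(L).$$
In particular, $\Phi^{-1}(q_\pi)=z-r+O(L)$. This is positive for $r\le z-C_0L$, with a suitable constant $C_0$.

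For $z-C_0L\le r\le z$, we have $\tilde m=O(L)$ and $w=-\sqrt3\,\omega+O(L)$. Also $h(\tilde m,\tilde w)=-(w+z)+O(L)$. Therefore
$$\begin{aligned}\Phi^{-1}(q_\pi)&=z-r-\tau^2\,\tfrac z2(3-w^2)+\omega Lz(w+z)+O(L^2)\\&=z-r-Lz\Big[\tfrac{\sqrt3}2(1+\omega^2)-\omega z\Big]+O(L^2).\end{aligned}$$
The bracket is at most $\sqrt3+z$. This proves (c).

### D.3 Part (d)

Part (c) gives the lower bound. For the upper bound we construct tests that work against every scale law. Put
$$\alpha(s)=\frac z2\Big(s+\frac1s\Big),\quad\beta(s)=\frac z2\Big(s-\frac1s\Big),\quad\lambda=e^{z^2/2},\quad\kappa=\frac{z\varphi(0)}2.$$
Then $\alpha\ge z$, $\alpha-\beta=z/s$ and $\lambda\varphi(\alpha)=\varphi(\beta)$. The hypothesis $z<\sqrt{2\pi}$ says that $\kappa<1/2$.

Suppose $a-\alpha$ is bounded. Consider the set $\{y\le s\,a(s)\}$, where $s\,a(s)$ is read as $z/2$ at $s=0$. For $r>z/2$, its probabilities under the two laws in (2) are
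$$\mathbb E\,\Phi(a(S))\qquad\text{and}\qquad\mathbb E\,\Phi\Big(a(\rho S)-\frac r{\rho S}\Big).\tag{12}$$
At $S=0$ the integrands take their limiting values, $1$ and $0$.

**Step 1: a tangent inequality.** We show that for some $c>0$,
$$g(s):=\Phi(\beta(s))-\tfrac12-\kappa(s^2-1)\le-c(s-1)^2\qquad\text{for all }s\ge0.\tag{13}$$
We have $g(1)=0$ and $g'(s)=2\kappa s\,(H(s)-1)$, where
$$H(s)=\tfrac12e^{-\beta(s)^2/2}(s^{-1}+s^{-3}).$$
For $s>1$ we have $H<1$, so $g<0$ there. For $s=e^{-u}$ with $u>0$,
$$\frac{d\log H}{d\log s}=\sinh(2u)\Big[\frac{z^2}2-\frac2{\sinh2u}-\frac1{2\cosh^2u}\Big].$$
The bracket increases in $u$ from $-\infty$ to $z^2/2$. So as $s$ runs from $0$ to $1$, the function $H$ rises from $0$ and then falls to $H(1)=1$.

It follows that $g$ first decreases and then strictly increases on $[0,1]$. Since $g(0)=\kappa-1/2<0$, we get $g<0$ on $[0,1)$. Finally, $g''(1)=-4\kappa$ and $g(s)/s^2\to-\kappa$ as $s\to\infty$. Compactness gives (13).

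**Step 2: tilting the test.** Fix $w\in(0,\sqrt3)$. Let $\theta$ be smooth and supported in $[1-\epsilon,1+\epsilon]$, with $\theta'(1)=w$ and $|\theta(s)|\le w|s-1|$. Put $a=\alpha+\theta$ and
$$F(s;t,r,\rho)=\Phi\Big(a(\rho s)+t-\frac r{\rho s}\Big)-\frac12-\lambda\big[\Phi(a(s)+t)-p\big]-\kappa(s^2-1).$$
We claim that, if $\epsilon$ is small enough,
$$F(s;0,z,1)\le0\qquad\text{for all }s\ge0.\tag{14}$$
Using $\lambda\varphi(\alpha+u)=\varphi(\beta+u)e^{-zu/s}$, write
$$F(s;0,z,1)=g(s)-\lambda\big[\Phi(\alpha(s))-p\big]+\int_0^{\theta(s)}\varphi(\beta(s)+u)\big(1-e^{-zu/s}\big)\,du.$$
Outside the support of $\theta$, this is at most $g(s)\le0$. On the support, up to factors $1+O(\epsilon)$, the three terms equal
$$-2\kappa(s-1)^2,\qquad-\kappa(s-1)^2,\qquad\kappa\,\theta(s)^2.$$
Since $w^2<3$, (14) follows. We fix such a $\theta$.

The first and second derivatives of $F$ in $(t,r,\rho)$ are continuous in $s$. They are also bounded uniformly in $s\ge0$, for $(t,r,\rho)$ near $(0,z,1)$. Indeed, the argument of the first $\Phi$ has magnitude of order $1/s$ as $s\to0$ and of order $s$ as $s\to\infty$, so the Gaussian density absorbs all powers of $s$ and $1/s$. The same holds with $\theta=0$. At $s=1$ and $(t,r,\rho)=(0,z,1)$,
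$$\partial_tF=0,\qquad\partial_rF=-\varphi(0),\qquad\partial_\rho F=\varphi(0)(w+z).\tag{15}$$

**Step 3: a good scale law is concentrated.** Fix $0<K<z+w$ and put $r=z(1-KL)$. Suppose, for a contradiction, that along a sequence $L\to0$ there are laws $\pi$ with $\mathbb ES^2\le1$ and $R_\pi(p,L)>r$.

Apply (12) with the function $\alpha$ and $\rho=1$. The first probability is at least $p$, because $\alpha\ge z$. So the second is at least $1/2$. By the derivative bounds and (13),
$$\tfrac12\le\mathbb E\Phi(\beta(S))+O(L)\le\tfrac12-\kappa(1-\mathbb ES^2)-c\,\mathbb E(S-1)^2+O(L).$$
Hence $1-\mathbb ES^2$ and $\mathbb E(S-1)^2$ are both $O(L)$. Their sum is $2\mathbb E(1-S)$, which is therefore $O(L)$ as well.

**Step 4: the contradiction.** The function $\Phi\circ a$ is bounded, is smooth near $1$, and equals $p$ at $1$. So it differs from its tangent line at $1$ by $O((s-1)^2)$ on all of $[0,\infty)$. Step 3 then gives $\mathbb E\Phi(a(S))=p+O(L)$.

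Since $S\to1$ in probability, the derivative of $t\mapsto\mathbb E\Phi(a(S)+t)$ is bounded away from zero on $[-1,1]$. So there is $t=O(L)$ with $\mathbb E\Phi(a(S)+t)=p$.

Use the test (12) with the function $a+t$ and with $\rho=1-Lr$. Since $\mathbb ES^2\le1$,
$$q_\pi(p;r,\rho)-\tfrac12\le\mathbb EF(S;t,r,\rho).$$
Expand the right side to first order at $(0,z,1)$. The constant term is nonpositive by (14). The expected derivatives tend to the values (15), because they are bounded and continuous in $s$ and $S\to1$ in probability. Thus
$$q_\pi(p;r,\rho)-\tfrac12\le\varphi(0)\,zL\,(K-w-z)+o(L).$$
This is negative for small $L$, which contradicts $R_\pi(p,L)>r$.

Hence $R^*(p,L)\le z(1-KL)$ for all small $L$. Since $w<\sqrt3$ and $K<z+w$ were arbitrary, (d) follows. ∎

## E Proof of Theorem 4.7

The lower bound is Theorem 4.5. The proof of (4), with all $\rho_j\to0$, gives $R^*_{d,k}\le1/L$. This settles $k=1$, so let $m=k-1\ge1$ and $q=1-p$.

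Fix a law satisfying Assumption 4.2, and a number $r>0$ below its certified radius. Then $Lr<1$. Write $Z'$ for the shifted and rescaled noise. For any admissible shift and scales with $\|\delta\|\le r$, and any event $\mathcal B$,
$$\mathbb P(Z\in\mathcal B)\le q/2\quad\Longrightarrow\quad\mathbb P(Z'\in\mathcal B)\le\tfrac12-\tfrac q4.\tag{16}$$
Indeed, the test $\phi=(1-q/2)\mathbf 1_{\mathcal B^c}$ has $\mathbb E\phi(Z)\ge p$. So $\mathbb E\phi(Z')\ge1/2$, which means $\mathbb P(Z'\notin\mathcal B)\ge1/(2-q)\ge1/2+q/4$.

**Step 1: many groups have noise of moderate size.** For $j\le m$, let $Y_j$ be one coordinate of $Z$ in group $j$. Put
$$n=\lceil2/q\rceil,\qquad t=\frac{\min(r,1)}{2n},\qquad M=\sqrt{8d/q}.$$
The open intervals of radius $t$ centered at $2t,4t,\dots,2nt$ are disjoint. So one of them contains $Y_j$ with probability at most $q/2$. Shift that coordinate by the center of this interval, and keep all scales equal to one. Then (16) gives $\mathbb P(|Y_j|<t)\le1/2-q/4$.

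Markov's inequality gives $\mathbb P(|Y_j|>M)\le q/8$. Let $J$ count the indices $j\le m$ with $t\le|Y_j|\le M$. Then $\mathbb EJ\ge m(1/2+q/8)$. Since $J\le m$,
$$\mathbb P(J\ge mq/8)\ge\tfrac12.\tag{17}$$

**Step 2: detecting a pattern of scales.** Put $\Lambda=1+\log(M/t)$, and let $\psi(y)$ be $\log|y|$ clipped to $[-\Lambda,\Lambda]$. For signs $\omega\in\{\pm1\}^m$, let
$$V=\sum_{j\le m}\omega_j\psi(Y_j).$$
The average of $\mathbb EV^2$ over all sign patterns is at most $m\Lambda^2$. Fix a pattern that satisfies this bound. With $h=\Lambda\sqrt{8m/q}$, we have $\mathbb P(|V|>h)\le q/8$.

Let $\eta=\log(1+Lr)$, so that $Lr/2\le\eta\le1$. Take $\delta$ of norm $r$, supported in group $k$. Set $\rho_j=e^{\eta\omega_j}$ for $j\le m$ and $\rho_k=1$. These scales are admissible.

Passing from $Z$ to $Z'$ decreases no term of $V$, and increases each of the $J$ moderate terms by exactly $\eta$. If $\eta mq/8>2h$, then by (17) the event $\{V>h\}$ has probability at least $1/2-q/8$ under $Z'$. This contradicts (16). Therefore
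$$Lr\le2\eta\le\frac{32h}{mq}\le\frac{128\,\Lambda}{q^{3/2}\sqrt k}.$$

If $r\le1/(L\sqrt k)$, the claimed bound already holds. Otherwise $1/\min(r,1)\le1+L\sqrt d$, so $\Lambda$ is at most $\log(2d(1+L))$ times a constant depending only on $p$. Taking the supremum over $r$ and over the noise law completes the proof. ∎
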